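# The r-Flip Local Search for the Sparse MAX SAT as Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local search accepts only improving moves, whereas simulated annealing relies on worsening ones. We show that local search with a large neighborhood nevertheless anneals. Consider MAX SAT with $n$ variables, weights in $[0,1]$, and bounded clause lengths and numbers of appearances. The search starts at a random solution and moves to a uniformly random improving solution in the $r$-flip neighborhood, where $r$ lies between a large constant and $n^{1/3}$. While the positive 1-flip gains sum to at least $\varepsilon n$, each move is exactly a short run of single-flip annealing, conditioned on an event of probability $\Omega(r^{-1/2})$. It can be generated in $O(r^{3/2})$ expected time. If the annealing chain has no traps at inverse temperatures up to $\beta_0$, as under standard conditions for rapid mixing, then with high probability the search comes within $\zeta n$ of the Boltzmann average at $\beta_1$. Here $\beta_1<\beta_0$ and $\zeta>0$ are any fixed numbers, and $r$ must be large enough in terms of them. Finally, we construct instances on which the search finds an exact optimum with high probability. The same search confined to minimal improving moves has the same local optima, but leaves an arbitrarily large constant multiple of the optimal unsatisfied weight.

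**Keywords:** MAX SAT, local search, neighborhood, simulated annealing, Boltzmann distribution.

## 1 Introduction

An instance of MAX SAT consists of 0-1 variables $x_j$, $j\in N=\{1,\dots,n\}$, and nonempty clauses $C_1,\dots,C_m$ with weights $w_i$, scaled so that $0\le w_i\le1$. We seek a solution $v\in\{0,1\}^n$ maximizing
$$f(v)=\sum_{i:\ v\text{ satisfies }C_i}w_i .$$
Each variable appears in at most $t$ clauses, and each clause has at most $l$ literals. Throughout the paper the instances are *sparse*, meaning that $t$ and $l$ are constants.

The *$r$-flip neighborhood* $NB_r(v)$ is the set of solutions within Hamming distance $r$ of $v$. Local search moves to a better solution in this set for as long as there is one. The first admissible strategy (FA) examines the neighborhood in random order and takes the first improvement. We draw a new order in every round, so that the move is uniform among the improving ones. We write $\mathrm{LS}_r$ for this algorithm started from a uniformly random solution.

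Yagiura and Ibaraki [18] observed that the solutions found by local search tend to improve with $r$. For $r=2,3$ they gave much smaller candidate lists that define the same local optima, and they bounded the expected cost of a round under the hypothesis that the current solution is uniformly random. For general $r$, the sparse case can be searched in time exponential in $r$ and polynomial in $n$ [5, 17]. The problem is W[1]-hard if only one of $t$ and $l$ is bounded [17].

These results do not explain why a larger $r$ helps. Nor does the study of worst local optima: for MAX 2-SAT, an $r$-flip local optimum may have only about $2/3$ of the optimal value for every $r=o(n)$ [13]. An explanation has to describe the solutions that the search really visits, and these are not uniformly random.

We give such a description for large $r$. The mechanism is as follows. Almost every set of $r$ variables is scattered over the formula, so its gain is the sum of $r$ single-flip gains. The sum can be positive although many of its terms are negative. Conditioning on a positive sum weights each flip exponentially in its gain, which is the rule of simulated annealing [14].

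Call a solution *warm* if its positive 1-flip gains sum to at least $\varepsilon n$, where $\varepsilon>0$ is any constant. Thus the search is warm until it is nearly a 1-flip local optimum. Our results hold for $r_0\le r\le n^{1/3}$, where $r_0$ is independent of $n$.

1. A warm solution $v$ determines an inverse temperature $\beta(v)$. The move from $v$ is exactly a run of at most $r$ flips of annealing at $\beta(v)$, conditioned on an event of probability $\Omega(r^{-1/2})$. The whole warm phase can be executed in $O(r^2n)$ expected time (Theorem 3.1).
2. On every sparse instance, with high probability, all but a fraction $O(\log r/r)$ of the solutions in a long warm phase pass any fixed local test of the Boltzmann law at $\beta(v)$ (Theorem 3.2).
3. Suppose that annealing has a basin without traps at all inverse temperatures up to $\beta_0$ (Assumption 3.1). Fix $\beta_1<\beta_0$ and $\zeta>0$. With probability $1-e^{-\Omega(n)}$, the search comes within $\zeta n$ of the Boltzmann average of $f$ over that basin at $\beta_1$ (Theorem 3.3). This is our main result. It assumes nothing about the quality of local optima.
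4. Discarding the non-minimal improving moves can destroy this behavior. On suitable instances, $\mathrm{LS}_r$ finds the optimum with high probability. The search with minimal moves misses the optimal unsatisfied weight by any prescribed factor, even if it may flip a small constant fraction of all variables (Theorem 4.1).

Several earlier ideas are related. Sampling uniformly from *all* better solutions, which is the case $r=n$, is pure adaptive search [19]. Its kinship with Boltzmann sampling is discussed in [16]. In physics, worsening flips are paid for by improving ones in Creutz's method [6], and effective temperatures appear under collective Monte Carlo moves in solvable oscillator models [2]. Annealing and a multi-bit hill climber are compared on particular functions in [12]. Theorem 3.2 is analogous to the local stationarity of reversible chains studied by Liu et al. [15], although $\mathrm{LS}_r$ is not reversible. Our tools include exponential tilting [1, 7] and the escape rates of small sets [8]. We know of no earlier theorem that derives a guarantee for strictly improving local search of constant radius from the mixing of the annealing chain.

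## 2 Preliminaries

Let $v\updownarrow S$ be $v$ with the variables in $S$ flipped, and let
$$\Delta f(v,S)=f(v\updownarrow S)-f(v),\qquad \Delta_j(v)=\Delta f(v,\{j\}).$$
Then $|\Delta_j|\le t$ and $0\le f\le tn$. Let $V_j$ consist of $j$ and the indices of the variables sharing a clause with $x_j$, and put $d=tl$. We have $|V_j|\le d$, and $\Delta_j$ depends only on the variables in $V_j$. Hence one flip changes at most $d$ gains. For a set $A$ of solutions, $NB_k(A)$ is the set of solutions within distance $k$ of $A$.

The *Boltzmann distribution* at inverse temperature $\beta\ge0$ is $\mu_\beta(v)\propto e^{\beta f(v)}$. We use two forms of annealing at $\beta$.

The *heat-bath chain* $\mathrm{HB}_\beta$ chooses $j\in N$ uniformly and resamples $x_j$ from $\mu_\beta$, given the other variables.

The second form proposes a uniform $j$ and flips it with probability $e^{\beta(\Delta_j-t)/2}$. This rule is also in detailed balance with $\mu_\beta$. Omitting the rejected proposals, as in [9], gives the chain $R_\beta$, which flips $j$ with probability
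$$\frac{e^{\beta\Delta_j(v)/2}}{Z_\beta(v)},\qquad\text{where}\quad Z_\beta(v)=\sum_{j\in N}e^{\beta\Delta_j(v)/2}.\tag{1}$$
These are the square-root weights of Zanella [20].

Below, $\sum_{uu'}$ ranges over unordered pairs of solutions at distance one. Let
$$c_\beta(u,u')=\frac{\mu_\beta(u)\mu_\beta(u')}{n(\mu_\beta(u)+\mu_\beta(u'))},\qquad \mathcal E_\beta(h)=\sum_{uu'}c_\beta(u,u')(h(u)-h(u'))^2 .$$
Note that $\sum_{u'}c_\beta(u,u')\le\mu_\beta(u)$. The *escape rate* of a set $A$ is
$$\gamma_\beta(A)=\min\Big\{\mathcal E_\beta(h)\ \Big|\ h=0\text{ outside }A,\ \sum_v\mu_\beta(v)h(v)^2=1\Big\},\tag{2}$$
with $\gamma_\beta(\emptyset)=1$. For nonempty $A$, the number $1-\gamma_\beta(A)$ is the largest eigenvalue of the transition matrix of $\mathrm{HB}_\beta$ restricted to $A$. Passing to a subset cannot decrease the escape rate.

For $\beta\le\beta_0$ and $0<\delta\le1/2$, the usual bound on the volume of a Hamming ball gives
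$$\mu_\beta(NB_{\delta n}(A))\le e^{s(\delta)n}\mu_\beta(A),\tag{3}$$
where $s(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\beta_0t\delta$ tends to $0$ with $\delta$.

The letters $c$ and $C$ denote positive constants, which may change from line to line. They depend on the fixed parameters of a statement, but not on $n$, $r$ or the instance. *Large $r$* means $r_0\le r\le n^{1/3}$ for a sufficiently large constant $r_0$. This forces $n$ to be large as well. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

## 3 Local Search as Annealing

### 3.1 The Temperature of a Solution

Fix $0<\varepsilon\le1$. A solution $v$ is *warm* if
$$\sum_{j\in N}\max\{\Delta_j(v),0\}\ge\varepsilon n .$$
In this case $\sum_j\Delta_j(v)^2\ge\varepsilon^2n$, so $Z_\beta(v)$ is strictly convex in $\beta$. Since $xe^{-\beta x/2}\le2/(e\beta)$ for $x\ge0$ and $\beta>0$,
$$2\frac{\partial Z_\beta(v)}{\partial\beta}=\sum_j\Delta_je^{\beta\Delta_j/2}\ge\varepsilon n-\frac{2n}{e\beta}.$$
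Therefore $Z_\beta(v)$ has a unique minimizer $\beta^*(v)$ on $[0,\infty)$, and $\beta^*(v)\le2/(e\varepsilon)$.

Let $\Gamma$ be the set of integer multiples of $1/\sqrt r$ in $[0,1/\varepsilon]$. We define $\beta(v)$ as the smallest minimizer of $Z_\beta(v)$ over $\Gamma$. For large $r$, convexity gives $|\beta(v)-\beta^*(v)|\le1/\sqrt r$.

**Lemma 3.1** *For large $r$ and every warm $v$, there are at least*
$$\frac{c}{\sqrt r}\cdot\frac{Z_{\beta(v)}(v)^r}{r!}$$
*sets $S$ with $|S|=r$ and $\Delta f(v,S)\ge1$.*

**Proof:** Put $\beta=\beta^*(v)$. Draw $j_1,\dots,j_r$ independently from the distribution (1) at $v$. Each probability in (1) lies between $e^{-t/\varepsilon}/n$ and $e^{t/\varepsilon}/n$. Let $X=\Delta_{j_1}(v)$ and $Y=\sum_i\Delta_{j_i}(v)$. Then
$$|X|\le t,\qquad E(X^2)\ge\sigma_0^2:=\varepsilon^2e^{-t/\varepsilon}.$$
Since $\beta$ is the minimizer, $E(X)\ge0$, with equality if $\beta>0$. We first show that
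$$E\big(e^{-\beta Y/2}\,\mathbf 1[Y\ge1]\big)\ge c/\sqrt r .\tag{4}$$
Let $\sigma^2\le t^2$ be the variance of $X$.

Case 1 ($\sigma^2\ge\sigma_0^2/2$): Put $x=t/(\sigma\sqrt r)$. By the Berry–Esseen theorem, the distribution function of $(Y-E(Y))/(\sigma\sqrt r)$ differs from the standard normal one by at most
$$\frac{E(|X-E(X)|^3)}{\sigma^3\sqrt r}\le2x .$$
For large $r$ the normal density exceeds $1/3$ on $[0,16x]$. Hence
$$Pr\big(t<Y-E(Y)\le16t\big)\ge5x-4x\ge1/\sqrt r .$$
On this event $Y\ge1$. Also $\beta Y\le16t/\varepsilon$, because $\beta E(Y)=0$. This proves (4).

Case 2 ($\sigma^2<\sigma_0^2/2$): Here $E(X)\ge\sigma_0/\sqrt2$, so $\beta=0$. Chebyshev's inequality gives $Pr(Y\ge1)\ge1/2$ for large $r$, and (4) follows.

The probability that $j_i\in V_{j_{i'}}$ for some $i\ne i'$ is at most $r^2de^{t/\varepsilon}/n=O(1/r)$. The random variable in (4) is at most $1$. Thus (4) remains true, with a smaller $c$, when these tuples are discarded.

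In a remaining tuple the variables are distinct and no two share a clause, so $Y=\Delta f(v,\{j_1,\dots,j_r\})$. If $Y\ge1$, the tuple contributes exactly $Z_\beta(v)^{-r}$ to (4). Each set arises from $r!$ tuples. This proves the bound with $\beta^*(v)$ in place of $\beta(v)$.

If $\beta^*(v)=0$, the two coincide. Otherwise $E(X)=0$, and Hoeffding's lemma gives
$$\frac{Z_{\beta(v)}(v)}{Z_{\beta^*(v)}(v)}=E\big(e^{(\beta(v)-\beta^*(v))X/2}\big)\le e^{t^2/(8r)}.$$
The replacement therefore costs only a constant factor. □

### 3.2 Generation of One Move

For $\beta\in\Gamma$ we have $Z_\beta(v)\ge ne^{-t/(2\varepsilon)}$, and one flip changes $Z_\beta$ by at most $de^{t/(2\varepsilon)}$. Since $n\ge r^3$, it follows for large $r$ that
$$Z_\beta(v)\ge4r\qquad\text{and}\qquad Z_\beta(u)\le2^{1/r}Z_\beta(v)\quad\text{for all }u\in NB_r(v).\tag{5}$$
The following algorithm makes one move from a warm solution $v$.

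**Algorithm MOVE**

1. Set $\beta:=\beta(v)$ and $Z:=Z_\beta(v)$.
2. Choose $k\in\{1,\dots,r\}$ with probability $q_k$ proportional to $Z^k/k!$.
3. Run $R_\beta$ for $k$ steps from $u_0=v$, obtaining $u_1,\dots,u_k$.
4. If the $k$ flipped variables are distinct and $f(u_k)>f(v)$, output $u_k$ and stop with probability
$$\frac12\,e^{-\beta(f(u_k)-f(v))/2}\prod_{i=0}^{k-1}\frac{Z_\beta(u_i)}{Z}.\tag{6}$$
5. If there was no output, return to Step 2.

By (5), the quantity (6) is at most $1$. Moreover $q_{k-1}/q_k=k/Z\le1/4$, so
$$q_r\ge3/4,\qquad q_k\le4^{k-r}.\tag{7}$$
One execution of Steps 2–4 is called a *trial*. In the time bounds, operations on real numbers and random draws have unit cost.

**Theorem 3.1** *Fix $t,l,\varepsilon$, and let $r$ be large. At every warm $v$, the output of MOVE has exactly the distribution of the move of $\mathrm{LS}_r$. A trial succeeds with probability at least $c/\sqrt r$, and the expected one-round time is $O(r^{3/2})$. Before its first non-warm solution, $\mathrm{LS}_r$ makes $O(\sqrt r\,n)$ moves in expectation, and these can be generated in $O(r^2n)$ expected time.*

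**Proof:** Under $R_\beta$, the path $u_0,\dots,u_k$ has probability
$$e^{\beta(f(u_k)-f(v))/2}\Big/\prod_{i<k}Z_\beta(u_i).$$
Its product with (6) is $1/(2Z^k)$. An improving solution at distance $k$ is the end of $k!$ such paths. It is therefore output in a given trial with probability
$$\frac{q_k\,k!}{2Z^k}=\frac{q_r\,r!}{2Z^r}.\tag{8}$$
This is the same for all improving solutions, so the output is uniform among them. By (7), (8) and Lemma 3.1, a trial succeeds with gain at least $1$ with probability at least $c/\sqrt r$.

We keep in memory the gains $\Delta_j$, the sum of their positive parts, and the $O(\sqrt r)$ sums $Z_\beta$, $\beta\in\Gamma$. Initialization takes $O(\sqrt r\,n)$ time. A step of $R_\beta$ takes $O(1)$ expected time by the proposal rule of Section 2. So a trial, including the undoing of its flips, takes $O(r)$ expected time. A round needs $O(\sqrt r)$ trials in expectation. Updating all the sums after the move takes $O(r^{3/2})$ time.

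Finally, every trial at a warm solution increases $f$ by at least $c/\sqrt r$ in conditional expectation. As $0\le f\le tn$, the expected total number of such trials, and hence of moves, is $O(\sqrt r\,n)$. □

In particular, no sequence of flips is more than $C\sqrt r$ times as likely to be the accepted one as it is to be proposed by Steps 2 and 3.

### 3.3 A Bound on the Transition Matrix

The factor $C\sqrt r$ is lost in every round. Over a linear number of rounds it would accumulate to $r^{\Theta(n)}$, which makes a direct comparison of whole runs useless. The next lemma supplies the compensation. If annealing escapes from a set at a constant rate, then $r$ flips inside that set gain a factor exponentially small in $r$.

Let $P(v,v')$ be the probability that $\mathrm{LS}_r$ moves from $v$ to $v'$. For a set $A$, let $P_A$ be the matrix $P$ with the rows outside $A$ replaced by zero.

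**Lemma 3.2** *Let $r$ be large, let $A$ be a set of warm solutions, and put $A_\beta=\{v\in A\mid\beta(v)=\beta\}$. If $0\le\gamma\le1$ and $\gamma_\beta(NB_r(A_\beta))\ge\gamma$ for all $\beta\in\Gamma$, then*
$$\|P_A\|\le r^2e^{-c\gamma r},$$
*where $c$ depends only on $t$ and $\varepsilon$. In particular, $\|P_A\|\le r^2$ for every set $A$ of warm solutions.*

**Proof:** Fix $\beta\in\Gamma$, and omit it from $\mu$, $Z$ and $\mathcal E$. Let $B=NB_r(A_\beta)$. Define a symmetric matrix by
$$Q(u,u')=(Z(u)Z(u'))^{-1/2}$$
for $u,u'\in B$ at distance one, and by $Q(u,u')=0$ otherwise.

Write a vector supported on $B$ as $x=h\sqrt{\mu Z}$. By (1), $\mu(u)Z(u)$ is the sum of $\sqrt{\mu(u)\mu(u')}$ over the neighbors $u'$ of $u$. Also $\sqrt{\mu(u)\mu(u')}\ge2nc_\beta(u,u')$ and $Z\le ne^{t/(2\varepsilon)}$. Hence
$$\begin{aligned}x^{\top}x-x^{\top}Qx&=\sum_{uu'}\sqrt{\mu(u)\mu(u')}\,(h(u)-h(u'))^2\\&\ge2n\,\mathcal E(h)\ \ge\ 2n\gamma\sum_u\mu(u)h(u)^2\ \ge\ 2\gamma e^{-t/(2\varepsilon)}x^{\top}x .\end{aligned}$$
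The norm of a nonnegative symmetric matrix is its largest eigenvalue. Thus $\|Q\|\le\rho:=1-c\gamma$ with $c=e^{-t/(2\varepsilon)}/2$. Note that $\rho\ge1/2$.

Let $v\in A_\beta$, and let $v'$ be an improving solution at distance $k\le r$. The $k!$ shortest paths from $v$ to $v'$ lie in $B$, so (5) gives $Q^k(v,v')\ge k!/(2Z(v)^k)$. On the other hand, $P(v,v')$ equals (8) divided by the success probability of a trial. Theorem 3.1 and (7) now give the entrywise bound
$$P_{A_\beta}\le C\sqrt r\sum_{k=1}^r4^{k-r}Q^k .$$
The norm is monotone on nonnegative matrices, so
$$\|P_{A_\beta}\|\le C\sqrt r\,\rho^r\sum_{k=1}^r(4\rho)^{k-r}\le2C\sqrt r\,e^{-c\gamma r}.$$
Summing over the $O(\sqrt r)$ values of $\beta$ proves the lemma. □

### 3.4 Local Distribution of the Current Solution

Call a function $\Psi=\frac1n\sum_{j\in N}\psi_j$ *$(\beta,b)$-balanced* if $|\psi_j|\le b$, one flip changes $\Psi$ by at most $b/n$, and
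$$\mu_\beta(u)\psi_j(u)+\mu_\beta(u')\psi_j(u')=0\qquad\text{whenever }u'=u\updownarrow\{j\}.\tag{9}$$
Condition (9) says that $\psi_j$ has mean zero under $\mu_\beta$, given all variables except $x_j$. For example, for any interval $I\subseteq(0,\infty)$ we may take $b=2d$ and
$$\psi_j=\mathbf 1[\,|\Delta_j|\in I\,]\Big(\mathbf 1[\Delta_j>0]-\frac1{1+e^{\beta|\Delta_j|}}\Big).$$
This $\Psi$ tests whether improving flips of a given size have the frequency that the Boltzmann law predicts.

Concentration of such sums under $\mu_\beta$ is known from Chatterjee's work [4]. We need the following local version.

**Lemma 3.3** *Let $\Psi$ be $(\beta,b)$-balanced, let $0<a\le b$, and let $A\subseteq\{v\mid\Psi(v)\ge a\}$. Then*

*(a) $\gamma_\beta(A)\ge a^2/(8b^2)$;*

*(b) $\mu_\beta(NB_k(A))\ge(1+a^2/(32b^2))^k\mu_\beta(A)$ for every integer $0\le k\le an/(2b)$.*

**Proof:** By (9), for $u'=u\updownarrow\{j\}$ we have
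$$\mu_\beta(u)\psi_j(u)/n=c_\beta(u,u')(\psi_j(u)-\psi_j(u')).$$
Let $h$ be as in (2), and let $j$ denote the index at which $u$ and $u'$ differ. By the Cauchy–Schwarz inequality,
$$\begin{aligned}a\le\sum_v\mu_\beta(v)h(v)^2\Psi(v)&=\sum_{uu'}c_\beta(u,u')(\psi_j(u)-\psi_j(u'))(h(u)^2-h(u')^2)\\&\le2b\sqrt{\mathcal E_\beta(h)}\,\Big(\sum_{uu'}c_\beta(u,u')(h(u)+h(u'))^2\Big)^{1/2}\\&\le2b\sqrt{2\mathcal E_\beta(h)} .\end{aligned}$$
This proves (a).

For $i<k$, we have $\Psi\ge a/2$ on $A'=NB_i(A)$. Applying (a) to $A'$ and using its indicator function in (2) gives
$$\frac{a^2}{32b^2}\,\mu_\beta(A')\le\mathcal E_\beta(\mathbf 1_{A'})\le\mu_\beta(NB_1(A')\setminus A').$$
Iteration proves (b). □

**Theorem 3.2** *Fix $t,l,\varepsilon$ and $0<a\le b$, and let $r$ be large. For each $\beta\in\Gamma$, let $\Psi_\beta$ be $(\beta,b)$-balanced. For every $T\ge1$, the following event has probability at most $2^{-T}$: the first $T$ solutions of $\mathrm{LS}_r$ are warm, and more than $CT(\ln r)/r$ of them satisfy $|\Psi_{\beta(v)}(v)|\ge a$.*

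**Proof:** Let $A$ be the set of warm $v$ with $|\Psi_{\beta(v)}(v)|\ge a$, and let $A'$ be the set of the other warm solutions. For large $r$, any $r$ flips change $\Psi_\beta$ by at most $a/2$. Apply Lemmas 3.3(a) and 3.2 to each sign of $\Psi_\beta$ separately. This gives
$$\|P_A\|\le2r^2e^{-cr},\qquad\|P_{A'}\|\le r^2 .$$
Prescribe for each of the first $T$ solutions whether it lies in $A$ or in $A'$. The probability of this pattern is a product of $T$ such matrices, with the row vector $\mu_0$ on the left and the all-ones vector $\mathbf 1$ on the right. Since $\|\mu_0\|\,\|\mathbf 1\|=1$, a pattern with at least $k$ visits to $A$ has probability at most $(2r^2)^Te^{-crk}$. There are $2^T$ patterns, and we take $k=T\ln(8r^2)/(cr)$. □

### 3.5 Basins without Traps

Theorem 3.2 holds for every sparse instance, but it does not bound the objective value. Annealing itself can be caught in a poor region while obeying the local Boltzmann law. We now exclude such traps within a set $U$ of solutions. The reader may first think of $U=\{0,1\}^n$. A smaller $U$ allows for traps that annealing from a random start does not approach.

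Let $\partial U$ be the set of solutions in $U$ that have a 1-flip neighbor outside $U$. Put
$$\nu_\beta(v)=\frac{\mu_\beta(v)}{\mu_\beta(U)}\quad(v\in\{0,1\}^n),\qquad\bar f_\beta=\sum_{v\in U}\nu_\beta(v)f(v).$$
Fix $\beta_0>0$, $\kappa>0$, and a function $K$ from $(0,1]$ to the positive integers.

**Assumption 3.1** *The following hold for all $\beta\in[0,\beta_0]$.*

*(A1) $\mu_0(U)\ge1-e^{-\kappa n}$ and $\nu_\beta(\partial U)\le e^{-\kappa n}$.*

*(A2) Let $0<\eta\le1$ and $n\ge K(\eta)$. If $A\subseteq U$ and $\nu_\beta(A)\le e^{-\eta n}$, then from every start in $A$, the chain $\mathrm{HB}_\beta$ leaves $A$ within $K(\eta)n$ steps with probability at least $1/2$.*

This assumption concerns single-flip annealing only. It follows from either of two standard criteria for rapid mixing.

**Lemma 3.4** *Suppose that, for a constant $c_0>0$ and each $\beta\in[0,\beta_0]$, one of the following holds.*

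*(B1) Two copies of $\mathrm{HB}_\beta$ can be coupled so that each step multiplies their Hamming distance by at most $1-c_0/n$ in expectation.*

*(B2) Each step of $\mathrm{HB}_\beta$ multiplies the relative entropy of any distribution with respect to $\mu_\beta$ by at most $1-c_0/n$.*

*Then Assumption 3.1 holds with $U=\{0,1\}^n$, $\kappa=1$, and a function $K$ depending only on $c_0,t,\beta_0$.*

**Proof:** (A1) is trivial. Let $\mu_\beta(A)\le e^{-\eta n}$, and let $X$ be the state after $Kn$ steps from any start.

Under (B1), choose $\delta$ with $s(\delta)\le\eta/2$, and couple the chain with a stationary copy. By (3) and Markov's inequality,
$$Pr(X\in A)\le e^{-\eta n/2}+e^{-c_0K}/\delta .$$
Under (B2), the initial relative entropy is at most $(\ln2+\beta_0t)n$. The relative entropy of $X$ is at least $Pr(X\in A)\ln(1/\mu_\beta(A))-\ln2$. Hence
$$Pr(X\in A)\le\frac{e^{-c_0K}(\ln2+\beta_0t)n+\ln2}{\eta n}.$$
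Both bounds are at most $1/2$ if $K$ is large and $n\ge K$. □

Next we convert (A2) into a constant escape rate. Let $U_\delta=\{v\mid NB_{\delta n}(v)\subseteq U\}$.

**Lemma 3.5** *Under Assumption 3.1, for all $\eta\in(0,1]$ and $\delta>0$ there is a constant $\gamma>0$ with the following property. For large $n$ and all $\beta\in[0,\beta_0]$, every $A\subseteq U_\delta$ with $\nu_\beta(A)\le e^{-\eta n}$ satisfies $\gamma_\beta(A)\ge\gamma$.*

**Proof:** Let $A\ne\emptyset$. Decreasing $\delta$ enlarges $U_\delta$, so we may assume $\delta\le1/2$ and $s(\delta)\le\eta/2$. Then $A'=NB_{\delta n}(A)$ lies in $U$, and $\nu_\beta(A')\le e^{-\eta n/2}$ by (3). Put $K=K(\eta/2)$.

The transition matrix restricted to $A$ has a nonnegative right eigenvector with eigenvalue $1-\gamma_\beta(A)$. Start the chain $X_0,X_1,\dots$ at a point where this vector is largest. Then
$$Pr(X_k\in A)\ge(1-\gamma_\beta(A))^{Kn}\qquad(k\le Kn).\tag{10}$$

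Let $\varphi(v)$ be the distance from $v$ to $A$. We show that $\varphi(X_k)$ is concentrated. Couple two copies of the chain by using the same index $j$ and the same random number. A new disagreement can arise only if $V_j$ already contains one. Thus a step multiplies the expected distance by at most $1+d/n$.

It follows that, for $i\le k\le Kn$, one flip of $v$ changes $E(\varphi(X_k)\mid X_i=v)$ by at most $e^{dK}$. Any two successors of a state are within distance two. Hence the Doob martingale of $\varphi(X_k)$ has increments at most $2e^{dK}$ in absolute value. Azuma's inequality gives
$$Pr\big(|\varphi(X_k)-E(\varphi(X_k))|\ge\delta n/2\big)\le2e^{-c_1n},\qquad c_1=\frac{\delta^2}{32Ke^{2dK}} .\tag{11}$$

Suppose that the right side of (10) exceeds $2e^{-c_1n}$. Since $\varphi=0$ on $A$, (11) forces $E(\varphi(X_k))<\delta n/2$ for all $k\le Kn$. A second use of (11) shows that the chain leaves $A'$ within $Kn$ steps with probability at most $2Kne^{-c_1n}$. For large $n$ this contradicts (A2). Hence
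$$1-\gamma_\beta(A)\le(2e^{-c_1n})^{1/(Kn)}\le e^{-c_1/(2K)}$$
for large $n$. □

### 3.6 Quality of the Solutions

Fix $0\le\beta_1<\beta_0$ and $0<\zeta\le1$, and put
$$L=\bar f_{\beta_1}-\zeta n,\qquad\beta_2=\frac{2\beta_1+\beta_0}3,\qquad\beta_3=\frac{\beta_1+2\beta_0}3 .$$
Our goal is to reach the value $L$. The preceding lemmas apply as long as the search is warm, deep inside $U$, and at an inverse temperature below $\beta_0$. We first show that the solutions below $L$ that violate these conditions are rare at every relevant temperature.

**Lemma 3.6** *Under Assumption 3.1, there are constants $\varepsilon,\delta,\kappa'>0$ with the following property. Let*
$$W=\{v\in U_{2\delta}\mid f(v)<L,\ v\text{ is warm},\ \beta^*(v)\le\beta_3\},\qquad B=\{v\in U\mid f(v)<L\}\setminus W .$$
*Then $\nu_\beta(B)\le e^{-\kappa'n}$ for large $n$ and all $\beta\in[0,\beta_0]$.*

**Proof:** Let $\bar\Delta_j=\max_v\Delta_j(v)=\max_v|\Delta_j(v)|$. We may assume that some solution has value below $L$. Then
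$$\sum_j\bar\Delta_j\ge\max f-\min f\ge\zeta n .$$
Put $q=1/(1+e^{\beta_0t})$ and $\varepsilon=q^d\zeta/2$. Choose $\delta\le1/4$ with $s(2\delta)\le\kappa/2$.

Case 1 ($\beta\ge\beta_2$): Jensen's inequality gives, for $f(v)<L$,
$$\nu_\beta(v)=\frac{\nu_{\beta_1}(v)\,e^{(\beta-\beta_1)f(v)}}{\sum_{u\in U}\nu_{\beta_1}(u)\,e^{(\beta-\beta_1)f(u)}}\le\nu_{\beta_1}(v)\,e^{-(\beta_2-\beta_1)\zeta n}.$$
Summing over $B$ settles this case.

Case 2 ($\beta<\beta_2$): The set $U\setminus U_{2\delta}$ is contained in $NB_{2\delta n}(\partial U)$. By (A1) and (3), its measure is at most $e^{-\kappa n/2}$.

For constants $0<a\le b$ and any $(\beta,b)$-balanced $\Psi$, we also have
$$\nu_\beta(\{v\in U_{2\delta}\mid\Psi(v)\ge a\})\le e^{-cn}.\tag{12}$$
To see this, apply Lemma 3.3(b) with $k=\lfloor\min\{2\delta,a/(2b)\}\,n\rfloor$. The enlarged set lies in $U$, and so has $\nu_\beta$-measure at most $1$. It remains to cover $B\cap U_{2\delta}$ by $d+1$ sets of the form (12).

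First we treat the non-warm solutions. For each $j$, fix an order of $V_j$ and an assignment to $V_j$ that gives $\Delta_j=\bar\Delta_j$. For $0\le i\le d$, let $\chi_{ji}(v)$ indicate that $v$ agrees with this assignment on the first $\min\{i,|V_j|\}$ variables.

For $1\le i\le|V_j|$, let $\bar\chi_{ji}$ be the conditional expectation of $\chi_{ji}$ under $\mu_\beta$, given all variables except the $i$th one in $V_j$. For $i>|V_j|$, let $\bar\chi_{ji}=\chi_{ji}$. Each value of a variable has conditional probability at least $q$, so $\bar\chi_{ji}\ge q\chi_{j,i-1}$. Define
$$Y_i=\frac1n\sum_j\bar\Delta_j\chi_{ji},\qquad\Psi_i=\frac1n\sum_j\bar\Delta_j(\bar\chi_{ji}-\chi_{ji}).$$

Group the terms of $\Psi_i$ by the resampled variable. Each group has at most $d$ terms and satisfies (9). One flip affects at most $d+d^2$ terms. Thus $\Psi_i$ is $(\beta,4d^2t)$-balanced.

Now $Y_0\ge\zeta$ and $Y_i\ge qY_{i-1}-\Psi_i$. If $\Psi_i(v)<\varepsilon/d$ for $i=1,\dots,d$, then
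$$\frac1n\sum_j\max\{\Delta_j(v),0\}\ge Y_d(v)\ge q^d\zeta-\varepsilon=\varepsilon .$$
Every non-warm solution therefore satisfies $\Psi_i\ge\varepsilon/d$ for some $i$.

Finally, let $v$ be warm with $\beta^*(v)>\beta_3$. Put
$$\Theta_x(v)=\frac1n\sum_j\Delta_j(v)e^{x\Delta_j(v)/2}.$$
The function $-\Theta_\beta$ is $(\beta,b)$-balanced with $b=2dte^{\beta_0t/2}$. Indeed, for $u'=u\updownarrow\{j\}$,
$$\mu_\beta(u)\Delta_j(u)e^{\beta\Delta_j(u)/2}=\sqrt{\mu_\beta(u)\mu_\beta(u')}\,\Delta_j(u),$$
and this changes sign when $u$ and $u'$ are exchanged.

Since $\beta^*(v)>\beta_3$, we have $\Theta_{\beta_3}(v)<0$. Since $v$ is warm, $\partial\Theta_x(v)/\partial x\ge\varepsilon^2e^{-\beta_0t/2}/2$ on $[0,\beta_0]$. Hence
$$-\Theta_\beta(v)\ge(\beta_3-\beta_2)\,\varepsilon^2e^{-\beta_0t/2}/2,$$
which gives the last set of the form (12). □

We can now prove the main theorem.

**Theorem 3.3** *Suppose Assumption 3.1 holds, and fix $0\le\beta_1<\beta_0$ and $0<\zeta\le1$. There are constants $r_0,c,\varepsilon>0$, depending only on $t,l,\beta_0,\beta_1,\zeta,\kappa,K$, such that the following holds for $r_0\le r\le n^{1/3}$. With probability at least $1-e^{-cn}$, the algorithm $\mathrm{LS}_r$ reaches a solution $v$ with*
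$$f(v)\ge\bar f_{\beta_1}-\zeta n,$$
*and all earlier solutions are warm.*

*Moreover, let $F\subseteq U$ be any set with $\nu_\beta(F)\le e^{-\kappa n}$ for all $\beta\in[0,\beta_0]$. With probability at least $1-e^{-cn}$, the search avoids $F$ until it first reaches this value.*

**Proof:** Take $\varepsilon,\delta,\kappa',W,B$ from Lemma 3.6, and put $\eta=\min\{\kappa,\kappa',1\}/4$.

Stop the search at its first solution outside $W$. This solution exists, because $f$ increases strictly and every warm solution can be improved. Let $G(v)$ be the probability that the stopped search visits $v$. No solution is visited twice, so $G$ satisfies, as a row vector,
$$G=\mu_0+GP_W .\tag{13}$$
By Theorem 3.1, $\sum_vG(v)=O(\sqrt r\,n)\le n^2$.

We compare $G$ with all the Boltzmann distributions at once. Let $\Gamma_0=\Gamma\cap[0,\beta_0]$ and
$$\omega(v)=\sum_{\beta\in\Gamma_0}\nu_\beta(v),\qquad x(v)=\frac{G(v)}{\sqrt{\omega(v)}} .$$
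For large $r$ we have $|\Gamma_0|\le n$, and $\beta(v)\in\Gamma_0$ for all $v\in W$.

The weight $\omega(v)$ is a nondecreasing function of $f(v)$. Hence $P(v,v')>0$ implies $\omega(v')\ge\omega(v)$. Dividing (13) by $\sqrt\omega$, we obtain the entrywise inequality
$$x\le x_0+xP_W,\qquad x_0=\mu_0/\sqrt\omega .\tag{14}$$
Since $\omega\ge\nu_0\ge\mu_0$, we have $\|x_0\|\le1$.

Let $A$ be the set of solutions in $W$ that the search visits much more often than $\omega$ predicts:
$$A=\{v\in W\mid G(v)>e^{2\eta n}\omega(v)\}.$$
Then $\omega(A)\le n^2e^{-2\eta n}$. As $r\le n^{1/3}$, (3) gives, for large $n$,
$$NB_r(A)\subseteq U_\delta,\qquad\nu_\beta(NB_r(A))\le e^{s(r/n)n}n^2e^{-2\eta n}\le e^{-\eta n}\quad(\beta\in\Gamma_0).$$
By Lemma 3.5, $\gamma_\beta(NB_r(A))\ge\gamma$ for these $\beta$, where $\gamma>0$ does not depend on $r$. For $\beta\in\Gamma\setminus\Gamma_0$, the set $A_\beta$ is empty. Lemma 3.2 therefore gives, for large $r$,
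$$\|P_A\|\le r^2e^{-c\gamma r}\le1/2,\qquad\|P_{W\setminus A}\|\le r^2 .$$

On $W\setminus A$ we have
$$\sum_{v\in W\setminus A}x(v)^2\le e^{2\eta n}\sum_vG(v)\le n^2e^{2\eta n}.$$
Taking norms in (14) yields
$$\|x\|\le1+\tfrac12\|x\|+r^2ne^{\eta n},$$
and so $\|x\|\le4n^2e^{\eta n}$.

By Lemma 3.6, $\omega(B\cup F)\le2ne^{-4\eta n}$. The Cauchy–Schwarz inequality now gives
$$\sum_{v\in B\cup F}G(v)\le\|x\|\sqrt{\omega(B\cup F)}\le4n^2\sqrt{2n}\,e^{-\eta n}.$$

Together with (A1), this shows that with probability $1-e^{-cn}$ the stopped search starts in $U$ and avoids $B\cup F$. Since $NB_r(W)\subseteq U$, its last solution then lies in $U\setminus(W\cup B)$. Such a solution has value at least $L$. All earlier solutions lie in $W$, and so are warm and have value below $L$. □

Later moves only increase $f$, so the final local optimum satisfies the same bound. The last part of the theorem replaces the hypothesis of a uniformly random current solution. Up to the value $L$, the real run inherits any property that holds with probability $1-e^{-\kappa n}$ under all the distributions $\nu_\beta$.

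**Corollary 3.1** *Suppose that the hypothesis of Lemma 3.4 holds. Fix $0<\beta_1<\beta_0$ and $0<\zeta\le1$. For large $r$, with probability at least $1-e^{-cn}$, the output $v$ of $\mathrm{LS}_r$ satisfies*
$$f(v)\ge\sum_u\mu_{\beta_1}(u)f(u)-\zeta n\ \ge\ \max f-\Big(\frac{\ln2}{\beta_1}+\zeta\Big)n .$$

**Proof:** The first inequality follows from Lemma 3.4 and Theorem 3.3. For the second, the entropy of $\mu_{\beta_1}$ plus $\beta_1\bar f_{\beta_1}$ equals $\ln\sum_ue^{\beta_1f(u)}$, which is at least $\beta_1\max f$. The entropy is at most $n\ln2$. □

## 4 Comparison with Minimal Moves

An improving set $S$ is *minimal* if no proper subset of it is improving. Every improving set contains a minimal one, so it suffices to examine minimal sets when testing local optimality. This observation underlies the restricted neighborhoods of [18] and [5].

By a *minimal search of radius $r$* we mean an algorithm with the following three properties.

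- It starts from a uniformly random solution.
- Each move flips a minimal improving set of size at most $r$.
- Given the past, and given that the next move is a single flip, that flip is uniform among the improving single flips.

One example is FA over all minimal improving sets. Another uses FA in $NB_1$ and passes to $NB_{k+1}$ only when $NB_k$ contains no improvement. Both stop at exactly the same set of solutions as $\mathrm{LS}_r$.

**Theorem 4.1** *For every $\Lambda>1$, there are constants $t,l,r_0,c>0$ and, for infinitely many $n$, an instance with these bounds $t,l$ whose minimum unsatisfied weight is $\Theta(n)$, such that the following hold.*

*(a) For each $r_0\le r\le n^{1/3}$, the algorithm $\mathrm{LS}_r$ ends at an optimal solution with probability at least $1-e^{-cn}$.*

*(b) For each $r\le cn$, with probability at least $1-e^{-cn}$, a minimal search of radius $r$ visits only solutions whose unsatisfied weight is at least $\Lambda$ times the minimum.*

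**Proof:** Put
$$\lambda=\min\Big\{\frac1{20},\frac1{2\Lambda}\Big\},\qquad J=\Big\lceil\frac{32}\lambda\Big\rceil,\qquad\beta_0=\frac1{2J+1},\qquad\beta_1=\frac{\beta_0}2 .$$
Choose $M\ge2$ with $(M+2)Je^{-\beta_1M}\le0.01$.

For a suitable constant $D$ and infinitely many $p$, there is a $D$-regular graph on $p$ vertices whose second largest adjacency eigenvalue is at most $\lambda D/4$ [11]. For a vertex set $Y$, let $\mathrm{in}(Y)$ and $\mathrm{out}(Y)$ count the edges inside $Y$ and leaving $Y$. The eigenvalue bound gives
$$\frac2D\,\mathrm{in}(Y)\le|Y|\Big(\frac{|Y|}p+\frac\lambda4\Big),\qquad\mathrm{out}(Y)\ge\Big(1-\frac\lambda4\Big)\frac{D|Y|(p-|Y|)}p .\tag{15}$$

Give each vertex $u$ one *light* variable $y_u$ and $J$ *heavy* variables, so that $n=(J+1)p$. The clauses are as follows.

- Each heavy variable $z$ has the unit clause $z$, of weight $M$.
- Each light variable has the unit clause $\bar y_u$, of weight $\lambda$.
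- For each edge, list the variables of its two ends as $a_1,\dots,a_{2J+2}$. Include the clauses $\bar a_1\vee\dots\vee\bar a_{i-1}\vee a_i$ for $i=1,\dots,2J+2$, each of weight $2/D$.

Exactly one clause of an edge is false if one of its variables is $0$, and none is false otherwise. Both $t$ and $l$ are independent of $p$. We compute with the weights as given. Dividing them by $M$ puts them in $[0,1]$, changes neither search, and multiplies inverse temperatures by $M$.

Call a vertex *armed* if all its heavy variables are $1$, and *active* if in addition $y_u=1$. Let $Y$ be the set of active vertices. The unsatisfied weight is
$$\mathrm{cost}=M\cdot\#\{\text{heavy variables equal to }0\}+\lambda\sum_uy_u+p-\frac2D\,\mathrm{in}(Y).\tag{16}$$
In particular, $\mathrm{cost}\ge p-|Y|$. The all-ones solution has cost $\lambda p$.

*Proof of (a).* We first show that the all-ones solution is the only 1-flip local optimum of cost at most $0.9p$. It is then also the global optimum.

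Raising a heavy variable gains at least $M$, so all vertices of such a local optimum are armed. Also $|Y|\ge p/10$. If $|Y|<p$, then by (15) some vertex outside $Y$ has at least $(1-\lambda/4)D/10$ neighbors in $Y$. Raising its light variable gains at least $(1-\lambda/4)/5-\lambda>0$, a contradiction.

Next we verify (B1) for $\beta\le\beta_0$. The heat-bath chain sets a variable to $1$ with probability $1/(1+e^{-\beta g})$, where $g$ is the gain from raising it. This probability is $(\beta/4)$-Lipschitz in $g$. Each variable occurs in $D$ edge terms of (16), each of weight $2/D$ and with $2J+1$ other variables. Thus flipping one variable changes the update probabilities of all the others by at most
$$\frac\beta4\cdot2(2J+1)\le\frac12$$
in total. Two copies at distance one therefore have expected distance at most $1-1/n+1/(2n)$ after a coupled step. Path coupling [3] gives (B1) with $c_0=1/2$.

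Under $\mu_{\beta_1}$, given all other variables, a heavy variable is $0$ with probability at most $e^{-\beta_1M}$. A light variable is $1$ with probability at least $1/(1+e^{\beta_1\lambda})\ge0.49$. So each edge lies inside $Y$ with probability at least $0.24-2Je^{-\beta_1M}$. By (16), the expected cost is at most
$$\big((M+2)Je^{-\beta_1M}+\lambda+0.76\big)p\le0.82p .$$

Apply Corollary 3.1 to the scaled instance with $\zeta=0.08/(M(J+1))$. With probability $1-e^{-cn}$, the search ends at cost at most $0.9p$. Its final solution is a 1-flip local optimum, and hence is the all-ones solution.

*Proof of (b).* Call a variable *pending* if it is a heavy variable equal to $0$, or the light variable of an unarmed vertex and equal to $1$. Flipping a pending variable alone is improving. Hence a minimal improving set that contains one is a singleton.

Consider a minimal improving set with no pending variable. It raises no heavy variable. If it lowered a heavy variable, or raised the light variable of an unarmed vertex, then omitting that flip would increase its gain. This contradicts minimality. Thus every move either flips one pending variable or flips only light variables of armed vertices. In particular, armed vertices stay armed.

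Call $u$ a *seed* if $y_u=1$ at the first time when $u$ is armed, which may be the start. While $u$ is unarmed, each flip at $u$ is uniform among its pending variables. We may therefore generate the run by fixing in advance, independently for each vertex, a uniformly random order of its initially pending variables.

A vertex can be a seed only if $y_u=1$ initially and $y_u$ follows all its initially zero heavy variables in this order. These events are independent. With $X$ binomial with parameters $J$ and $1/2$, each has probability
$$\frac12E\Big(\frac1{1+X}\Big)\le\frac1{J+1}\le\frac\lambda{32}.$$
By Chernoff's bound, with probability $1-e^{-cn}$ there are at most $\lambda p/16$ seeds. Assume this from now on.

Let
$$\Phi(Y)=\frac2D\,\mathrm{in}(Y)-\lambda|Y| .$$
Initially $Y$ consists of seeds. Flipping a pending variable either leaves $Y$ unchanged or adds a new seed, which lowers $\Phi$ by at most $\lambda$. Any other move increases $\Phi$ by its gain. Hence $\Phi(Y)\ge-\lambda^2p/16$ throughout the run.

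If $|Y|\le\lambda p/4$, then (15) gives $\Phi(Y)\le-\lambda|Y|/2$, and so in fact $|Y|\le\lambda p/8$. This bound holds initially. For $r\le\lambda p/8$, one move cannot take $|Y|$ from at most $\lambda p/8$ to more than $\lambda p/4$. By induction, $|Y|\le\lambda p/8$ at all times. Therefore
$$\mathrm{cost}\ge p-|Y|\ge p/2\ge\Lambda\cdot\lambda p .\qquad\square$$

**Note:** Theorem 4.1 does not contradict [18]. The lists constructed there for $r=2,3$ preserve local optimality, and they may also contain non-minimal moves. The theorem shows that, for large $r$, preserving the set of local optima need not preserve the quality of the local optimum that is reached.

## 5 Conclusion

For sparse MAX SAT and large $r$, the warm phase of the first admissible $r$-flip search is a conditioned form of simulated annealing, with a temperature set by the current solution. This phase can be executed in $O(r^2n)$ expected time. When annealing has a basin without traps, the search attains the Boltzmann average of that basin up to a small linear error. Non-minimal moves are redundant for testing local optimality, but without them this guarantee can fail.

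The constants $r_0$ in our proofs are large, and we make no claim for $r=2$ or $3$. The time bound does not cover the rounds after the warm phase. It also remains open how $\mathrm{LS}_r$ compares with annealing at temperatures where Assumption 3.1 fails. Worst-case runs of local search can be exponentially long even with bounded occurrences [10], and our analysis gives no bound on the length of the remaining part of the run.
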